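# A Graphical Formula for the Minimax Error of Treatment Effect Estimation with Observational Network Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how accurately a global treatment effect can be estimated from one observational network, for every causal graph on the variables of a unit. The observed variables take finitely many values. They may be confounded within units by arbitrary hidden variables, and each may depend polynomially on unknown neighborhood averages of earlier variables. The network is arbitrary, apart from a constant lower bound on the degrees $d_i$ and a bound on the total influence of each unit. The minimax error is of order $\mathbb E\min\{1,(\sum_i d_i^{-K})^{-1/2}\}$, where the random exponent $K$ is read off the causal graph after tracing the ancestors of an outcome through randomly chosen neighbors. In particular, every graph has an order $k$, computable in polynomial time, such that on $N$ units of growing degree $d$ uniformly consistent estimation is possible exactly when $k<\infty$ and $d^k=o(N)$. Hidden variables that are harmless for identification can make $k$ arbitrarily large. Conversely, some effects are identified on no undirected network and can still be estimated at a polynomial rate. We also give a complete identification criterion, and a confidence interval that is valid in finite samples and has length of the minimax order.

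**Keywords:** causality, graphical model, hidden confounding, interference, minimax rate.

## 1 Introduction

Most of the theory of causal graphical models concerns independent units. In a network, the treatment of one unit can change the outcomes of others, which is called interference. Moreover, the data are usually a single draw from the joint distribution of all $N$ units. A common target is the global treatment effect, which compares the average outcome under two policies applied to the whole population.

Spohn, Henckel and Maathuis (2023) proposed to study this effect with a *generic graph*, which has one node for each type of variable and therefore does not grow with $N$. They assume a linear outcome model, known interference features of the treatments and an observed adjustment set, and they analyze a least squares estimator under conditions on the degrees. Behind their work is a general question: when do graphical results for independent units carry over to a network? They leave open identification beyond adjustment, unknown features and more flexible models, and they note that their degree conditions are hard to verify.

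A general answer has to deal with three difficulties. First, an average over $d$ neighbors fluctuates by only $d^{-1/2}$, whereas a policy moves it by a constant, so every estimator must extrapolate. Second, a hidden variable shared by several variables of a unit couples their responses to the neighbors. The extrapolation is then nonlinear even if every mechanism is linear. Third, influence can leave a unit and return to it, or leave it along two routes. Short cycles of the network therefore create new confounded structures.

In this paper we resolve all three for finite-valued models in which any variable may depend on neighborhood averages of earlier variables. We attach to the generic graph and the network a random exponent $K\in\{0,1,\dots,\infty\}$, and prove that the minimax error satisfies

$$R_N\asymp \mathbb E[\rho_K],\qquad \rho_k=\min\Big\{1,\Big(\sum_{i=1}^N d_i^{-k}\Big)^{-1/2}\Big\},\qquad \rho_\infty=1. \tag{1}$$

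The upper and lower bounds hold on each individual network, with constants that do not depend on it. They have the following consequences.

1. The effect is identified if and only if $\mathbb P(K=\infty)=0$. In general, this probability is the order of the largest width of the identified set.
2. For growing degrees, a single number $k(\mathcal G)$ computed from the generic graph decides whether consistent estimation is possible. The threshold for the degree is $N^{1/k(\mathcal G)}$.
3. Every exponent occurs with linear mechanisms. For contagion over $m$ periods, hiding a trait that does not affect the treatment lowers the threshold from $N$ to $N^{1/m}$.
4. The error need not be monotone in the degree. For one graph with four observed variables it is $\sqrt{d/N}+1/d$.
5. Among networks of a given degree, disjoint cliques are least favorable.

The closest work on rates is by Hayes and Levin (2024). They show that identified coefficients of the linear-in-means model (Manski, 1993) can be inestimable, with lower bounds in terms of $(\sum_i d_i^{-1})^{-1/2}$. This is the rate $\rho_1$, which also appears for indirect effects in Li and Wager (2022). Canen and Chadha (2026) study a related weak instrument problem. For experiments, Cortez-Rodriguez et al. (2023) obtain variance bounds that grow like a power of the degree under interactions of a given order. Kandiros et al. (2026) and Karwa and Airoldi (2026) develop design-based minimax theory. These papers do not treat general causal graphs with hidden variables.

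Graphical work on networks includes Ogburn and VanderWeele (2014) and Sherman and Shpitser (2018), who use graphs with separate nodes for each unit. Ejaz and Bareinboim (2026) give sufficient conditions and a necessary condition for identification with mechanisms shared across units. This literature does not provide minimax rates. We build on the factorization of Tian and Pearl (2002) and on the hedges of Shpitser and Pearl (2006); see also Huang and Valtorta (2006). Without interference, our identification criterion reduces to theirs.

Section 2 describes the model and the target. Section 3 defines $K$ and treats identification. Section 4 states the minimax theorem and constructs the confidence interval, and Section 5 works out examples. All proofs are in the appendix.

## 2 Preliminaries

Write $[n]=\{1,\dots,n\}$. Each unit $i\in[N]$ has a known, nonrandom and nonempty set of neighbors $\mathcal N_i\subseteq[N]\setminus\{i\}$ that may influence it. The network may be directed. We put $d_i=|\mathcal N_i|$ and $A_{ij}=\mathbf 1\{j\in\mathcal N_i\}/d_i$.

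For each unit we observe a vector $\mathbf V_i=(V_{i1},\dots,V_{ip})$. Variable $a\in[p]$ takes values in a finite set $\Omega_a\subset\mathbb R$ containing $0$ and $1$. We write $\Omega_S=\prod_{a\in S}\Omega_a$ and $\Omega=\Omega_{[p]}$. Two distinct variables are the binary treatment $W$ and the outcome $Y$.

**Example 2.1.** Let $W$ indicate vaccination, and let $Y^1,\dots,Y^m$ record illness in $m$ consecutive weeks. The risk of illness depends on a person's own previous state and on the fraction of contacts who were ill in the previous week. An unobserved frailty may modify both dependencies. We want to know how the prevalence in week $m$ would change if everyone were vaccinated.

### 2.1 Explicit Models with Hidden Confounding and Interference

We extend the generic graph of Spohn et al. (2023) by hidden nodes, and we let features enter any variable.

**Definition 2.2 (Generic graph).** A generic graph $\mathcal G$ is a directed acyclic graph (DAG) with observed nodes $1,\dots,p$ in topological order, finitely many latent nodes, and feature nodes $X_1,\dots,X_L$. Latent and feature nodes have no parents. Each $X_\ell$ has exactly one child, and comes with a nonempty *source set* $T_\ell\subseteq[p]$ of nodes that precede this child.

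For $S\subseteq[p]$, let $L(S)$ be the set of $\ell$ such that the child of $X_\ell$ is in $S$. Let $\nu_i=\sum_jA_{ij}\delta_{\mathbf V_j}$ be the empirical distribution of the neighbors of unit $i$. The feature $X_{i\ell}$ is the marginal of $\nu_i$ on $\Omega_{T_\ell}$. Fix $0<\kappa<1/\max_a|\Omega_a|$.

**Assumption 1.** The latent variables are independent across nodes and units, with arbitrary distributions that do not depend on the unit. For $a=1,\dots,p$ in turn, the variables $V_{1a},\dots,V_{Na}$ are drawn independently given the latent and the earlier variables, according to

$$V_{ia}\sim f_a(\,\cdot\mid\text{observed, latent and feature parents of }a\text{ at unit }i).$$

The probability mass function $f_a$ does not depend on $i$ and is at least $\kappa$. It is affine in each feature argument $x_\ell$, which ranges over all distributions on $\Omega_{T_\ell}$.

We denote such a model by $\theta$, the class of all of them by $\Theta$, and the law of the data by $P_\theta$. An affine function of $X_{i\ell}$ has the form $d_i^{-1}\sum_{j\in\mathcal N_i}\phi(\mathbf V_{j,T_\ell})$. The function $\phi$ is unknown and may vary with the unit's own observed and latent variables. Several features with the same child give polynomial dependence.

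**Assumption 2.** We have $d_i\ge L$ for all $i$, and $\sum_iA_{ij}\le\Lambda$ for all $j$, where $\Lambda\ge1$ is a constant.

The second condition bounds the total influence of a unit. It holds, for instance, in undirected networks in which adjacent units have comparable degrees. There is no upper bound on the degrees.

### 2.2 Target Treatment Effects

Fix $0\le\eta<\pi\le1$. The global treatment effect is

$$\tau_N(\theta)=\frac1N\sum_{i=1}^N\Big(\mathbb E_\theta\big[Y_i\mid \mathrm{do}(W_1,\dots,W_N\overset{\text{i.i.d.}}\sim\mathrm{Bern}(\pi))\big]-\mathbb E_\theta\big[Y_i\mid \mathrm{do}(W_1,\dots,W_N\overset{\text{i.i.d.}}\sim\mathrm{Bern}(\eta))\big]\Big).$$

For a fixed $\alpha\in(0,1/2)$, the *minimax error* on the given network is

$$R_N=\inf\Big\{r:\ \text{some estimator }\hat\tau\text{ satisfies }\sup_{\theta\in\Theta}P_\theta\big(|\hat\tau-\tau_N(\theta)|>r\big)\le\alpha\Big\}.$$

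The *identification width* is $\omega_N=\sup\{|\tau_N(\theta)-\tau_N(\theta')|:\theta,\theta'\in\Theta,\ P_\theta=P_{\theta'}\}$. The effect is identified if $\omega_N=0$.

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\mathcal G,\Omega,\kappa,\Lambda,\pi,\eta$ and the error probabilities. They never depend on $N$, on the network or on $\theta$.

## 3 Identification of the Target Treatment Effects

### 3.1 Unfolded and Sampled Graphs

Every node counts as its own ancestor. For $T\subseteq[p]$, the *block* of $T$ is the subgraph on the ancestors of $T$ in the graph obtained from $\mathcal G$ by deleting all edges into $W$.

**Definition 3.1 (Unfolded graph).** The graph $\mathcal T_\ell$ consists of a copy of $X_\ell$, a fresh copy of the block of $T_\ell$, and edges from the copy of $T_\ell$ to $X_\ell$. Every feature node $X_m$ of this block is in turn extended to a fresh copy of $\mathcal T_m$. The *unfolded graph* $\mathcal T$ is the block of $\{Y\}$, with every feature node $X_\ell$ extended to a fresh copy of $\mathcal T_\ell$.

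The recursion ends because sources precede children. We assume that $\mathcal T$ contains a copy of $W$, since otherwise $\tau_N=0$. The unfolded graph describes the ancestry of an outcome when every step through the network reaches a new unit. The next definition allows units to recur.

**Definition 3.2 (Sampled graph).** Draw $i_0$ uniformly from $[N]$ and $J_{i\ell}$ uniformly from $\mathcal N_i$, all independently. Place the first block of $\mathcal T$ at unit $i_0$. Whenever a block placed at $i$ contains $X_\ell$, place the block attached to this node at $J_{i\ell}$. Merge all copies of a generic node that are placed at the same unit. The resulting DAG is the *sampled graph* $H$.

All nodes of $H$ are ancestors of $Y_{i_0}$. The *shape* of $H$ records which blocks share a unit. Over all networks there are finitely many shapes.

Let $\tau_H(\theta)$ be the contrast between $\pi$ and $\eta$ for the mean of $Y_{i_0}$ in the following model on $H$. Treatments are independent Bernoulli variables, each feature node is the point mass at the values of its parents, and all other nodes follow $\theta$. This number depends on $H$ only through its shape.

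**Proposition 3.3 (Decomposition).** *Under Assumption 1, $\tau_N(\theta)=\mathbb E[\tau_H(\theta)]$.*

Replacing an average by a random neighbor is the device behind the duality of the voter model (Holley and Liggett, 1975). Here it takes the place of the linear decompositions of Chin (2019) and Spohn et al. (2023).

### 3.2 The Order of a Sampled Graph

A nonempty set of observed nodes is *confounded* if it is connected when two of its nodes are joined whenever they have a common latent parent. Singletons are confounded. The *districts* of a set are its maximal confounded subsets.

A *hedge* for a confounded set $S$ in $\mathcal G$ is a confounded set $F\supsetneq S$ in which every node has a directed path to $S$ inside $F$. The districts of $H$ are those of its observed nodes other than treatments. Each lies in one unit and is a copy of a set $S\subseteq[p]\setminus\{W\}$.

**Definition 3.4 (Idle and active features).** A copy $e$ of $X_\ell$ in $H$ is *idle* if

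1. no ancestor of $e$ is a treatment,
2. the ancestors of $e$ form a copy of $\mathcal T_\ell$ in which no nodes are merged, and
3. every directed path from an ancestor of $e$ to $Y_{i_0}$ passes through $e$.

Otherwise $e$ is *active*.

An idle feature is neither moved by the policy nor correlated with the rest of $H$. It can therefore be held at its typical observational value and needs no extrapolation.

**Definition 3.5 (Order).** A district of $H$ has order $\infty$ if the corresponding set has a hedge in $\mathcal G$. Otherwise its order is the number of active feature nodes whose child it contains. The *order* $K=K(H)$ is the largest order of a district of $H$.

**Theorem 3.6 (Identification).** *Suppose that Assumption 1 holds and $d_i\ge L$ for all $i$. Then*

$$\omega_N\asymp\mathbb P(K=\infty).$$

*In particular, the global treatment effect is identified if and only if no sampled graph that can occur on the network has a district with a hedge.*

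## 4 Estimation of the Target Treatment Effects

### 4.1 The Minimax Error

Let $I_k=\sum_id_i^{-k}$, so that $\rho_k=\min\{1,I_k^{-1/2}\}$. The following is our main result.

**Theorem 4.1 (Minimax error).** *For every generic graph and every network, under Assumptions 1 and 2,*

$$R_N\asymp\mathbb E[\rho_K].$$

The formula can be explained as follows. Once its latent parents are averaged out, a district has a kernel that is a polynomial in its features. If there is no hedge, the data determine the $k$th derivatives of this polynomial at the typical feature values to accuracy $\rho_k$. A district with $k$ active features enters the effect through derivatives of order up to $k$.

The upper bound has to cope with features that are exactly collinear. For the lower bound, the main task is to show that the contributions of different shapes cannot cancel, although all units share their mechanisms.

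For large degrees the network affects consistency only through the degree sequence. Define the *order of the generic graph* as $k(\mathcal G)=K(\mathcal T)$. In $\mathcal T$ a feature is active exactly when it has a treatment among its ancestors. Since $\mathcal T$ has at most $L+1$ different blocks, and hedges can be found as in Lemma A.1, $k(\mathcal G)$ is computable in polynomial time.

**Corollary 4.2 (Degree threshold).** *Consider a sequence of networks satisfying Assumption 2 with $\min_id_i\to\infty$. Then $R_N\to0$ if and only if $k(\mathcal G)<\infty$ and $\sum_id_i^{-k(\mathcal G)}\to\infty$. If all degrees are of order $d$, the last condition reads $d^{k(\mathcal G)}=o(N)$.*

For a shape $H$, let $c(H)$ be the number of its feature nodes, minus the number of units it occupies, plus one. This is the number of independent cycles formed by the sampled links.

**Corollary 4.3 (Least favorable networks).** *If Assumption 2 holds and $d_i=d$ for all $i$, then*

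$$R_N\lesssim\max_H\ d^{-c(H)}\rho_{K(H)},$$

*where the maximum is over all shapes. If $d$ is at least $L$ and at least the number of blocks of $\mathcal T$, the reverse inequality holds for disjoint cliques of size $d+1$.*

### 4.2 A Rate-Optimal Confidence Interval

For $S\subseteq[p]$, $v\in\Omega$ and feature values $x=(x_\ell)$, define the *kernel*

$$q_S(v\mid x)=\mathbb E_U\prod_{a\in S}f_a(v_a\mid v,U,x),$$

where $U$ collects the latent variables of one unit and each $f_a$ reads only its parents. We write $q_S(v\mid\nu)$ when all $x_\ell$ are marginals of one distribution $\nu$ on $\Omega$. This is a polynomial in $\nu$ of degree at most $L$.

For $a\in[p]$ and $v\in\Omega_{[a]}$, let $\mathcal I_{a,v}$ be the set of units whose first $a-1$ variables agree with $v$. Define the residual vector

$$e_{a,v}(\theta)=\Big(\mathbf 1\{V_{ia}=v_a\}\,q_{[a-1]}(v\mid\nu_i)-q_{[a]}(v\mid\nu_i)\Big)_{i\in\mathcal I_{a,v}}.$$

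Let $\mathcal P_a$ be the space of polynomials of degree at most $L$ in the marginal of $\nu$ on $\Omega_{[a-1]}$. Let $\Pi_{a,v}$ be the orthogonal projection onto $\{(g(\nu_i))_{i\in\mathcal I_{a,v}}:g\in\mathcal P_a\}$. Put

$$Q(\theta)=\sum_{a,v}\|\Pi_{a,v}\,e_{a,v}(\theta)\|^2,\qquad M_0=\sum_a|\Omega_{[a]}|\dim\mathcal P_a .$$

In the manner of Anderson and Rubin (1949), let $\mathrm{CI}_{1-\alpha}$ be the smallest closed interval containing $\{\tau_N(\theta):\theta\in\Theta,\ Q(\theta)\le M_0/\alpha\}$. If this set is empty, take $\{0\}$.

**Theorem 4.4 (Confidence interval).** *Under Assumption 1, $P_\theta(\tau_N(\theta)\in\mathrm{CI}_{1-\alpha})\ge1-\alpha$ for every network and every $\theta\in\Theta$. If Assumption 2 also holds, then for every $\beta>0$ there is a constant $C$ such that, for all $\theta\in\Theta$,*

$$P_\theta\big(\mathrm{length}(\mathrm{CI}_{1-\alpha})\le C\,\mathbb E[\rho_K]\big)\ge1-\beta .$$

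The construction does not require the effect to be identified, and it does not use an identification formula.

## 5 Examples

Throughout this section Assumption 2 holds.

**Example 5.1 (Adjustment and the front door).** Take $C\to W\to Y$ and $C\to Y$, and give $Y$ one feature with source $\{W\}$. This is a finite-valued version of the model of Spohn et al. (2023). Here $K=1$. On an Erdős–Rényi network with edge probability $p_N\gg\log N/N$ we obtain $R_N\asymp\sqrt{p_N}$ with high probability. This gives $N^{-1/3}$ for $p_N=N^{-2/3}$ and no consistency for $p_N=0.2$, in line with the behavior in their simulations.

Now take $W\to M\to Y$ with a latent parent of $W$ and $Y$. Give $M$ a feature with source $\{W\}$, and give $Y$ a feature with source $\{M\}$. No adjustment set exists. However, all districts of $H$ are singletons without a hedge, so again $K=1$. The front door costs nothing in the rate.

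**Example 5.2 (A hidden trait changes the threshold).** In Example 2.1, put $Y^0=W$ and $Y=Y^m$. Let $W$ have no parents. Let $Y^t$ have as parents $Y^{t-1}$, a trait $U$, and one feature with source $\{Y^{t-1}\}$. Every mechanism is then linear in one neighborhood average, and the effect is identified.

If $U$ is finite-valued and observed, all districts are singletons and $K=1$. If $U$ is latent, $\{Y^1,\dots,Y^m\}$ is a district with $m$ active features, and $K=m$. With common degree $d$,

$$R_N\asymp\sqrt{d/N}\quad(U\text{ observed}),\qquad R_N\asymp\min\{1,\sqrt{d^m/N}\}\quad(U\text{ latent}).$$

Thus measuring a variable that is irrelevant for identification can decide whether consistent estimation is possible.

**Example 5.3 (Estimation without identification).** Take observed nodes $W,M,Z,Y$ with the single edge $W\to M$ between them. Let one latent node have children $W,Y$, and another have children $M,Y$. Give $Z$ a feature with source $\{M\}$, and give $Y$ a feature with source $\{Z\}$.

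The sampled graph follows two steps of a random walk. If the walk does not return, its districts are singletons without hedges and $K=1$. If it returns, then $\{M,Y\}$ is a district with hedge $\{W,M,Y\}$. Hence

$$\omega_N\asymp\operatorname{tr}(A^2)/N,\qquad R_N\asymp\rho_1+\operatorname{tr}(A^2)/N .$$

The effect is identified exactly when no tie is reciprocated. On an undirected $d$-regular network it is never identified, but $R_N\asymp\sqrt{d/N}+1/d$. The best degree is $d\asymp N^{1/3}$, where the error is of order $N^{-1/3}$.

## 6 Discussion

For independent units with finitely many values, the causal graph gives a dichotomy: an effect is either estimable at rate $N^{-1/2}$ or not identified. This is the case $L=0$ of Theorem 4.1. On a network the same graphical objects, districts and hedges, still give the complete answer. One must in addition count the active features of each district and weight the district by how often the network produces it.

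Some restriction on the form of interference is unavoidable. If $Y$ has $m$ features with source $\{W\}$, then $k(\mathcal G)\ge m$. Hence a class containing these models for all $m$ admits no uniformly consistent estimator once the degrees grow like a power of $N$.

The results have three main limitations. First, hidden variables act within units and the network is fixed, so latent homophily is excluded. Second, the observed variables are finite-valued and the features are neighborhood averages. Spohn et al. (2023) allow continuous variables and other known features, so neither model contains the other. Third, the constants may grow quickly with the size of the generic graph, and we do not claim that the interval can be computed efficiently.

## A Graphical Preliminaries

Since each feature has one child, every kernel $q_S$ is affine in each $x_\ell$, $\ell\in L(S)$, and does not depend on the other features. Its coefficients are bounded, and $q_S\ge\kappa^p$. A *sink* of $S$ is a node of $S$ with no child in $S$. The first lemma is due to Tian and Pearl (2002), and we recall its proof.

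**Lemma A.1.**

1. *$q_S$ is the product of the kernels of the districts of $S$.*
2. *If $a$ is a sink of $S$, then $\sum_{v_a}q_S=q_{S\setminus\{a\}}$.*
3. *If $S$ is confounded and has no hedge, then $q_S(\cdot\mid x)=\Phi_S(q_{[p]}(\cdot\mid x))$ for a fixed map $\Phi_S$ that is smooth on positive arrays.*

*Proof.* Parts 1 and 2 follow from the definition. For part 3, start with $F=[p]$ and alternate two steps. First, remove the nodes with no directed path to $S$ inside $F$, using part 2. Second, replace $F$ by its district $F'$ containing $S$. By parts 1 and 2, $q_{F'}=\prod_{a\in F'}q_{F\cap[a]}/q_{F\cap[a-1]}$, and each $q_{F\cap[a]}$ is a marginal of $q_F$. The process stops at $S$ or at a hedge. ∎

Call $B\subseteq[p]\setminus\{W\}$ *closed* if it contains all observed parents of its nodes other than $W$. The observed non-treatment nodes of $H$ at a unit $i$ form a closed set $B_i$.

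**Lemma A.2.** *Every hedge for a district of a closed set contains $W$. If $B'\subseteq B$ are closed and a district $S'$ of $B'$ has a hedge, then so does the district $S$ of $B$ containing $S'$.*

*Proof.* A hedge without $W$ would lie in the closed set, contradicting the maximality of the district. If $F$ is a hedge for $S'$, then $W\in F\setminus S$, and $F\cup S$ is a hedge for $S$. ∎

**The law of the data.** Integrating out the latent variables shows that the first $a$ variables of all units have probability mass function $\prod_iq_{[a]}(v_i\mid\nu_i)$. Hence, given the first $a-1$ variables of all units, the $V_{ia}$ are independent with probabilities

$$p_a(v_i\mid\nu_i)=q_{[a]}(v_i\mid\nu_i)/q_{[a-1]}(v_i\mid\nu_i)\ge\kappa. \tag{2}$$

This is a uniformly Lipschitz function of the marginal of $\nu_i$ on $\Omega_{[a-1]}$.

**Typical feature values.** There is a unique distribution $\bar\nu$ on $\Omega$ with $\bar\nu(v)=q_{[p]}(v\mid\bar\nu)$. Indeed, its marginal on $\Omega_{[a]}$ must be $q_{[a]}(\cdot\mid\bar\nu)$, which depends only on its marginal on $\Omega_{[a-1]}$. Let $\bar x_\ell$ be the marginal of $\bar\nu$ on $\Omega_{T_\ell}$. Write $\mathrm{an}(e)$ for the ancestors of a node $e$ in $H$.

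**Lemma A.3.** *Let $e$ be an idle copy of $X_\ell$. The only edge between $\mathrm{an}(e)$ and the rest of $H$ goes from $e$ to its child. If the nodes of $\mathrm{an}(e)$ follow $\theta$, then summing over them replaces $x_\ell$ by $\bar x_\ell$ in any expression that is affine in $x_\ell$ and does not otherwise involve them.*

*Proof.* The set $\mathrm{an}(e)$ contains its parents. Any other edge leaving it would give a path to $Y_{i_0}$ that avoids $e$.

For the second claim we show, by induction, that the sources of $X_\ell$ in a treatment-free $\mathcal T_\ell$ have law $\bar x_\ell$. The feature nodes of the block of $T_\ell$ are independent, with means $\bar x_m$. So the observed nodes $B$ of this block have law $q_B(\cdot\mid\bar\nu)$. Since $B$ contains all its observed parents, this is the marginal of $\bar\nu$ on $\Omega_B$. ∎

Derivatives $D^rg(\nu)$ are taken within the affine hull of the simplex of distributions on $\Omega$, and $|\cdot|$ denotes fixed norms on finite-dimensional spaces. We use the following standard fact on Lagrange interpolation.

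**(L)** A polynomial of degree at most $d$ on a simplex is zero if it vanishes at all points whose coordinates are multiples of $1/d$.

## B Proofs for Section 3

### B.1 The Decomposition

A *tensor* on a closed set $B$ is a real function $t(v\mid x)$ that depends only on the coordinates of $v$ in $B$ and its observed parents, and on the $x_\ell$ with $\ell\in L(B)$, affinely in each. A family $(t_B)$ of tensors is *consistent* if $t_\emptyset=1$ and $\sum_{v_a}t_B=t_{B\setminus\{a\}}$ for each sink $a$ of $B$. The kernels form a consistent family.

Let $b(w)$ be the difference between the $\mathrm{Bern}(\pi)$ and the $\mathrm{Bern}(\eta)$ product probabilities of a vector $w$ of treatments. For a consistent family, define

$$\tau_N[t]=\frac1N\sum_{i_0}\sum_{v_1,\dots,v_N}y_{i_0}\,b(w)\prod_it_{[p]\setminus\{W\}}(v_i\mid\nu_i),\qquad \tau_H[t]=\sum_{v_H}y_{i_0}\,b(w_H)\prod_it_{B_i}(v_i\mid x_i^J).$$

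The second sum is over the values of the observed nodes of $H$, and $x^J_{i\ell}$ is the point mass at the values of $T_\ell$ at unit $J_{i\ell}$. By the truncated factorization formula, $\tau_N[q]=\tau_N(\theta)$ and $\tau_H[q]=\tau_H(\theta)$. The next lemma therefore implies Proposition 3.3.

**Lemma B.1.** *For every consistent family, $\tau_N[t]=\mathbb E\,\tau_H[t]$.*

*Proof.* The feature $X_{i\ell}$ is the mean of $x^J_{i\ell}$, and the $J_{i\ell}$ are independent. So the product in $\tau_N[t]$ equals $\mathbb E_J\prod_it_{[p]\setminus\{W\}}(v_i\mid x_i^J)$.

Fix $i_0$ and $J$, and sum out the variables outside $H$ in decreasing order of their index $a$. When such a variable is reached, all non-treatment variables that read it, directly or through a feature, have been removed. If it is a treatment, it appears only in $b$. Otherwise it appears only as a sink in the tensor of its own unit, and consistency applies. What remains is $\tau_H[t]$. ∎

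### B.2 Stability of the Effect

**Proposition B.2.** *Let $0\le\varepsilon_0\le\dots\le\varepsilon_L\le\varepsilon_\infty=1$. Let $\theta,\theta'\in\Theta$ have kernels $q,q'$, and let $\bar\nu$ belong to $\theta$. If $|D^r(q'_{[p]}-q_{[p]})(v\mid\bar\nu)|\lesssim\varepsilon_r$ for all $v$ and $r\le L$, then*

$$|\tau_N(\theta')-\tau_N(\theta)|\lesssim\mathbb E[\varepsilon_K].$$

The hypothesis controls the kernels only at *compatible* features, that is, at marginals of a common $\nu$. In contrast, $\tau_H$ evaluates them at arbitrary point masses. We therefore first replace $q'$ by a better-behaved family with the same values at compatible features.

*Proof.* For a closed $B$ and $\Gamma\subseteq[L]$, let $k(B,\Gamma)=\infty$ if a district of $B$ has a hedge. Otherwise let $k(B,\Gamma)$ be the maximum of $|\Gamma\cap L(S)|$ over the districts $S$ of $B$, with $k(\emptyset,\Gamma)=0$. Call a tensor $t$ on $B$ *small* if, for every $\Gamma$,

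$$|t(v\mid x)|\lesssim\varepsilon_{k(B,\Gamma)}\quad\text{whenever }x_\ell=\bar x_\ell\text{ for all }\ell\notin\Gamma .$$

By Lemma A.2, a small tensor on a closed subset of $B$ is small on $B$.

*Step 1: for every closed $B$, some small tensor $t_B$ equals $q'_B-q_B$ at compatible features.*

Let $S$ be a district of $B$. If $S$ has a hedge, put $t_S=q'_S-q_S$. Otherwise Lemma A.1(3), the chain rule and the monotonicity of $(\varepsilon_r)$ give $|D^r(q'_S-q_S)(v\mid\bar\nu)|\lesssim\varepsilon_r$.

Let $E_r$ be the span of the forms that are multilinear in $r$ of the differences $x_\ell-\bar x_\ell$, $\ell\in L(S)$. Substituting the marginals of $\nu-\bar\nu$ defines a linear map from $E_r$ to homogeneous polynomials of degree $r$, and this map does not depend on $\theta$. The degree $r$ part of the Taylor expansion of $(q'_S-q_S)(v\mid\nu)$ at $\bar\nu$ lies in its range. Applying a fixed linear right inverse gives an element of $E_r$ of norm $O(\varepsilon_r)$. Let $t_S$ be the sum of these elements over $r$. If $x_\ell=\bar x_\ell$ outside $\Gamma$, only the terms with $r\le|\Gamma\cap L(S)|$ remain.

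If $S_1,\dots,S_n$ are the districts of $B$, we may thus take

$$t_B=\sum_{m=1}^nq'_{S_1}\cdots q'_{S_{m-1}}\,t_{S_m}\,q_{S_{m+1}}\cdots q_{S_n}.$$

*Step 2: restoring consistency.*

We use a Möbius transform, in the spirit of Evans and Richardson (2014). In this step only, multiply $q_B,q'_B,t_B$ by $|\Omega_B|$, so that consistency refers to the operator $\mathsf A_a$ that averages over $v_a$. Put

$$\mathsf P_B=\prod_{a\text{ sink of }B}(\mathrm{Id}-\mathsf A_a),\qquad r_B=\mathsf P_Bq_B=\sum_{Z\subseteq\mathrm{sinks}(B)}(-1)^{|Z|}q_{B\setminus Z}.$$

Then $q_B=\sum_{B'}r_{B'}$, with the sum over closed $B'\subseteq B$. Indeed, the coefficient of $q_C$ on the right is $\sum_Z(-1)^{|Z|}$, where $Z$ ranges over subsets of the set of nodes in $B\setminus C$ whose observed parents all lie in $C\cup\{W\}$. This set is nonempty unless $C=B$.

The *pieces* of $B$ are its connected components when nodes are joined by an edge or by a common latent parent. Pieces are closed, and both $q_B$ and $r_B$ factorize over them. Define

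$$\tilde r_B=\prod_{C\text{ piece of }B}(r_C+\mathsf P_Ct_C),\qquad\tilde q_B=\sum_{B'\subseteq B\text{ closed}}\tilde r_{B'}.$$

This family has four properties.

- It equals $q'$ at compatible features, because $\mathsf P_C$ acts only on $v$.
- It is consistent. For a sink $a$ of $B$, the operator $\mathsf A_a$ annihilates the terms with $a\in B'$ and fixes the others.
- It factorizes over pieces, because a closed subset of $B$ is an arbitrary union of closed subsets of the pieces.
- Each $\tilde q_B-q_B$ is small. This is because $\mathsf P_Ct_C$ is small, all other factors are bounded, and smallness passes to closed supersets.

By the first two properties and Lemma B.1,

$$\tau_N(\theta')-\tau_N(\theta)=\mathbb E\big[\tau_H[\tilde q]-\tau_H[q]\big].$$

*Step 3: a fixed sampled graph.*

By Lemma A.3, each piece of each $B_i$ lies inside or outside $\mathrm{an}(e)$, for every idle $e$. Let the *depth* of a piece be the number of idle $e$ for which it lies inside. If an idle $e$ has its child in a piece $C$, then $C$ lies outside $\mathrm{an}(e)$, and all pieces inside $\mathrm{an}(e)$ have larger depth than $C$. Two such features have disjoint sets of ancestors. Otherwise one would be an ancestor of the other, and so would its child in $C$.

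Replace $q_C$ by $\tilde q_C$ one piece at a time, in order of increasing depth. When $C$ is replaced, the ancestors of its idle features still carry $q$. By Lemma A.3, summing over them sets these features to $\bar x_\ell$. The remaining sum has a bounded number of terms with bounded factors. So the change is $O(\varepsilon_{k(C,\Gamma)})$, where $\Gamma$ is the set of active features of $C$. The districts of $C$ are districts of $H$, and hence $k(C,\Gamma)\le K(H)$. Summing over the pieces and taking expectations completes the proof. ∎

### B.3 Sensitivity of the Effect

The next lemma is a version of the parity constructions of Shpitser and Pearl (2006) and Evans (2018).

**Lemma B.3.** *Let $\theta$ be a model with all $f_a\ge\kappa'>\kappa$, and let $F$ be confounded. For $a\in F$ and $\gamma$ in a fixed finite set, let $h_a^\gamma$ have the same arguments as $f_a$, be affine in each feature, be bounded by one in absolute value, and sum to zero over $v_a$. For all $\delta\ge0$ below a positive constant, some model in $\Theta$ has the kernels*

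$$q_B+\delta\,\mathbf 1\{F\subseteq B\}\sum_\gamma\mathbb E_U\Big[\prod_{a\in F}h_a^\gamma\prod_{a\in B\setminus F}f_a\Big],\qquad B\subseteq[p].$$

*Proof.* Choose a spanning tree of $F$ in which adjacent nodes share a latent parent. For each tree edge and each $\gamma$, append an independent uniform sign to such a parent. Let $\chi_a^\gamma$ be the product of the signs with label $\gamma$ on the tree edges at $a$. For $a\in F$, use the mechanism $f_a+\delta^{1/|F|}\sum_\gamma\chi^\gamma_ah^\gamma_a$. The mean of $\prod_{a\in F'}\chi_a^\gamma$ is one for $F'\in\{\emptyset,F\}$ and zero otherwise. Expanding the product gives the claim. ∎

Fix a confounded $S\subseteq[p]\setminus\{W\}$ and $\Gamma\subseteq L(S)$. Let $\mathcal H(S,\Gamma)$ be the set of shapes that contain, at some unit, a copy of $S$ whose features in $\Gamma$ are all active. Put $\lambda(S,\Gamma)=\mathbb P(H\in\mathcal H(S,\Gamma))$.

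We construct a path of models that depends on a small constant $\epsilon>0$, chosen below. Let every latent variable be $\mathrm{Bern}(\epsilon)$ if $\Gamma\ne\emptyset$, and equal to $1$ if $\Gamma=\emptyset$. Let $m_a$ be the indicator that all observed and latent parents of $a$ equal $1$. Let $x_\ell(\mathbf 1)$ be the mass that $x_\ell$ puts on the all-ones vector. Define $f^*_W(0)=1$ and, for $a\ne W$,

$$f_a^*(1)=1-f_a^*(0)=\epsilon\,m_a\prod_{\ell\in L(\{a\})}x_\ell(\mathbf 1).$$

Let $\theta_t$ have the mechanisms $(1-t)/|\Omega_a|+tf_a^*$. For some $t_0>0$ and $\kappa'>\kappa$, these are at least $\kappa'$ when $t\in[0,t_0]$. The typical values $\bar x^t_\ell$ are polynomials in $t\in[0,1]$. For $a\in S$, put

$$h_a=\big(\mathbf 1\{v_a=1\}-\mathbf 1\{v_a=0\}\big)\,m_a\prod_{\ell\in L(\{a\})\setminus\Gamma}x_\ell(\mathbf 1)\prod_{\ell\in L(\{a\})\cap\Gamma}\big(x_\ell(\mathbf 1)-\bar x^t_\ell(\mathbf 1)\big). \tag{3}$$

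Let $\theta_{t,\delta}$ be obtained from $\theta_t$ by Lemma B.3, with $F=S$ and these functions.

**Lemma B.4.** *There are constants $\epsilon,c,\delta_0>0$ such that, on every network, some $t\in[0,t_0]$ satisfies*

$$|\tau_N(\theta_{t,\delta})-\tau_N(\theta_t)|\ge c\,\delta\,\lambda(S,\Gamma)\qquad\text{for all }0\le\delta\le\delta_0 .$$

*Proof.* Expand $\tau_H(\theta_{t,\delta})$ in powers of $\delta$. There is one term for each collection of copies of $S$ in $H$, and in this term the nodes of these copies carry $h_a$ in place of their mechanisms.

*Step 1: only shapes in $\mathcal H(S,\Gamma)$ contribute.*

Suppose that every copy in a nonempty collection has an idle feature in $\Gamma$. Among these features choose one, $e$, with the fewest ancestors. Each copy of $S$ lies inside or outside $\mathrm{an}(e)$, and by minimality no copy of the collection lies inside. Lemma A.3 then turns the centered factor in (3) into zero, so the term vanishes. Consequently,

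$$\tau_N(\theta_{t,\delta})-\tau_N(\theta_t)=\sum_{H\in\mathcal H(S,\Gamma)}\mathbb P(H)\big(\delta\,s_H(t)+O(\delta^2)\big). \tag{4}$$

Here $s_H(t)$ is the sum of the terms for single copies whose features in $\Gamma$ are all active. It is a polynomial in $t$ that does not depend on the network.

*Step 2: $s_H(1)>0$ for every $H\in\mathcal H(S,\Gamma)$.*

Fix one such copy, and let $j\ge1$ be the number of treatments in $H$. At $t=1$, a configuration of nonzero weight takes only the values $0$ and $1$. In it, a node can equal $1$ only if all its parents do, including the sources of its features. If $\Gamma=\emptyset$, only the all-ones configuration contributes, and the term is a positive multiple of $\pi^j-\eta^j>0$.

Let $\Gamma\neq\emptyset$, and let $n(\cdot)$ count latent nodes and observed non-treatment nodes. Multiply out the centered factors, and let $\Gamma'\subseteq\Gamma$ be the set of features for which $-\bar x^1_\ell(\mathbf 1)$ is chosen. The choice $\Gamma'=\emptyset$ contributes

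$$\epsilon^{\,n(H)-|S|}(\pi^j-\eta^j). \tag{5}$$

Now let $\Gamma'\ne\emptyset$. Denote the corresponding feature nodes of the copy by $e_\ell$, and let $H'$ consist of the ancestors of $Y_{i_0}$ after these nodes are deleted. By induction over blocks, $\bar x^1_\ell(\mathbf 1)$ is zero if $\mathcal T_\ell$ contains a treatment, and is $\epsilon^{n(\mathcal T_\ell)}$ otherwise. We may thus assume that these $\mathcal T_\ell$ contain no treatment.

Sum out the nodes outside $H'$ in reverse topological order. This gives zero if one of them belongs to the copy of $S$. Otherwise only the all-ones configuration of $H'$ contributes. In either case the contribution is at most $\epsilon^{n'-|S|}$ in absolute value, where

$$n'=n(H')+\sum_{\ell\in\Gamma'}n(\mathcal T_\ell)\ \ge\ n(H')+\sum_{\ell\in\Gamma'}n(\mathrm{an}(e_\ell))\ \ge\ n(H).$$

The first inequality holds because $\mathrm{an}(e_\ell)$ is an image of $\mathcal T_\ell$. The second holds because $H'$ and the sets $\mathrm{an}(e_\ell)$ cover $H$.

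Suppose both are equalities. Then no observed or latent nodes of $\mathcal T_\ell$ are merged. No feature nodes are merged either, since their children would be. Next, suppose an ancestor of $e_\ell$ had a path to $Y_{i_0}$ avoiding $e_\ell$. Passing to its child if it is a feature, we may assume that $n(\cdot)$ counts it. It would lie in $H'$ or in another $\mathrm{an}(e_{\ell'})$ and be counted twice. Hence $e_\ell$ satisfies all conditions of Definition 3.4, which contradicts its being active.

Therefore $n'>n(H)$, and (5) dominates for small $\epsilon$. Since there are finitely many shapes, one $\epsilon$ works for all of them.

*Step 3: returning to admissible models.*

We may assume $\lambda(S,\Gamma)>0$. For each probability vector $\mu$ on $\mathcal H(S,\Gamma)$, the polynomial $\sum_H\mu_Hs_H(t)$ is positive at $t=1$, so it does not vanish identically on $[0,t_0]$. Its maximal absolute value on this interval is continuous in $\mu$, and by compactness it is at least some $2c>0$. Apply this to $\mu_H=\mathbb P(H)/\lambda(S,\Gamma)$ in (4), and choose $\delta_0$ so that the quadratic terms are at most $c\delta$. ∎

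### B.4 Proof of Theorem 3.6

*Upper bound.* Let $P_\theta=P_{\theta'}$. Every configuration has positive probability, so the conditional probabilities (2) agree. Thus $q_{[p]}(v\mid\nu)=q'_{[p]}(v\mid\nu)$ whenever the coordinates of $\nu$ are multiples of $1/d_1$. By (L), the two polynomials are equal. Proposition B.2 with $\varepsilon_0=\dots=\varepsilon_L=0$ gives $\omega_N\lesssim\mathbb P(K=\infty)$.

*Lower bound.* By Lemma A.2, $\mathbb P(K=\infty)\le\sum_S\lambda(S,\emptyset)$, where $S$ ranges over the confounded subsets of $[p]\setminus\{W\}$ with a hedge $F\ni W$. Fix such a pair. Take $\theta_t$ and $\theta_{t,\delta}$ from Lemma B.4 with $\Gamma=\emptyset$, so that the latent variables of $\theta_t$ are constant. Write $f_a$ for the mechanisms of $\theta_t$.

For each $a\in F\setminus S$ choose a child $\mathrm{ch}(a)\in F$. For $\gamma\in\Omega_{F\setminus S}$ choose values $\gamma'_a\ne\gamma_a$. For $a\in F$, let $z_a^\gamma$ be the indicator that $v_b=\gamma_b$ for all $b$ with $\mathrm{ch}(b)=a$. Define

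$$g_a^\gamma=\begin{cases}z_a^\gamma\,h_a,&a\in S,\\ z_a^\gamma\,f_a(\gamma_a\mid\cdot)\,\big(\mathbf 1\{v_a=\gamma_a\}-\mathbf 1\{v_a=\gamma'_a\}\big),&a\in F\setminus S.\end{cases}$$

Since $\prod_{a\in F}z_a^\gamma=\mathbf 1\{v_{F\setminus S}=\gamma\}$, we have

$$\sum_\gamma\prod_{a\in F}g_a^\gamma=\prod_{a\in S}h_a\prod_{a\in F\setminus S}f_a .$$

Let $\theta'$ be obtained from $\theta_t$ by Lemma B.3, with the set $F$, the functions $g_a^\gamma$ and the same $\delta$. By the last display, $\theta'$ and $\theta_{t,\delta}$ have the same kernel $q_{[p]}$, and hence the same law of the data. Since $W\in F$, the models $\theta'$ and $\theta_t$ have the same kernel $q_{[p]\setminus\{W\}}$, and hence the same effect. For a small constant $\delta$, Lemma B.4 gives $\omega_N\gtrsim\lambda(S,\emptyset)$. There are boundedly many sets $S$, so the claim follows. ∎

## C Preparatory Results for Section 4

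In this section Assumptions 1 and 2 hold, and expectations are under $P_\theta$. Put $A^+_{ij}=A_{ij}+\mathbf 1\{i=j\}$. The row and column sums of $A^+$ are bounded, so the Cauchy–Schwarz inequality gives

$$\sum_j\Big(\sum_iA^+_{ij}y_i\Big)^2\lesssim\sum_iy_i^2 . \tag{6}$$

**Lemma C.1 (Moments).** *For each fixed integer $n\ge0$, $\sum_i\mathbb E|\nu_i-\bar\nu|^{2n}\lesssim I_n$.*

*Proof.* Let $n\ge1$, and let $\Delta_{ia}$ be the norm of the marginal of $\nu_i-\bar\nu$ on $\Omega_{[a]}$, with $\Delta_{i0}=0$. By (2) and the definition of $\bar\nu$, the entry of this marginal at $v$ is

$$\sum_jA_{ij}\mathbf 1\{j\in\mathcal I_{a,v}\}\big(\mathbf 1\{V_{ja}=v_a\}-p_a(v\mid\nu_j)\big)+O\Big(\sum_jA^+_{ij}\Delta_{j,a-1}\Big).$$

Given the earlier variables, the first sum has independent centered terms. Its $2n$th moment is $O(d_i^{-n})$ by Hoeffding's inequality. Jensen's inequality and the bound on column sums then give $\sum_i\mathbb E\Delta_{ia}^{2n}\lesssim I_n+\sum_i\mathbb E\Delta_{i,a-1}^{2n}$. Induct on $a$. ∎

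For a function $G$ of the data, let $\partial_jG$ be the largest absolute change of $G$ that can be obtained by changing the variables of unit $j$ only.

**Lemma C.2 (Variance bound).** *For every $G$, $\operatorname{Var}G\lesssim\mathbb E\sum_j(\partial_jG)^2$.*

*Proof.* We induct on the smallest $a$ such that $G$ depends only on the first $a$ variables of the units. Let $Z$ collect the first $a-1$ variables, and put $\bar G(z)=\mathbb E[G\mid Z=z]$. By the Efron–Stein inequality, $\mathbb E\operatorname{Var}(G\mid Z)\le\mathbb E\sum_j(\partial_jG)^2$.

Let $z,z'$ differ only at unit $j$. By (2), the corresponding laws $\mu_i,\mu'_i$ of $V_{ia}$ differ by $O(A^+_{ij})$. Any product measure whose $i$th factor is $\mu_i$ or $\mu'_i$ therefore has density at most $\prod_i(1+O(A^+_{ij}))\lesssim1$ with respect to $\prod_i\mu_i$. Change the argument $z$ of $G$, and change the factors one at a time. This gives

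$$\partial_j\bar G(z)\lesssim\sum_iA^+_{ij}\,\mathbb E[\partial_iG\mid Z=z].$$

By (6) and Jensen's inequality, $\mathbb E\sum_j(\partial_j\bar G)^2\lesssim\mathbb E\sum_i(\partial_iG)^2$. The induction hypothesis bounds $\operatorname{Var}\bar G$, which completes the proof. ∎

**Lemma C.3 (Nondegenerate features).** *For all $i$, all $v\in\Omega$ and all polynomials $g$ of degree at most $L$,*

$$\mathbb E\big[\mathbf 1\{\mathbf V_i=v\}\,g(\nu_i)^2\big]\gtrsim\sum_{r=0}^Ld_i^{-r}|D^rg(\mathbb E\nu_i)|^2 .$$

*Proof.* Put $d=d_i$ and $\xi=\sqrt d\,(\nu_i-\mathbb E\nu_i)$. After rescaling, we must show that $\mathbb E[\mathbf 1\{\mathbf V_i=v\}g(\xi)^2]$ is bounded below over polynomials $g$ of unit norm. Suppose it tends to zero along a sequence of networks, models, units and polynomials. Passing to a subsequence, we may assume that $v$ is fixed, that $g\to g^*\neq0$, that $\mathbb E\nu_i$ converges, and that $d$ is constant or tends to infinity.

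If $d$ is constant, every configuration of $i$ and its neighbors has probability at least $\kappa^{p(d+1)}$. So $g^*$ vanishes on a translated and rescaled copy of the grid in (L). As $d\ge L$, this is a contradiction.

Let $d\to\infty$. By Lemma C.2, $\xi$ has bounded variance, so we may assume that it converges in law. Each entry of the count vector $d\nu_i$ stochastically dominates a $\mathrm{Bin}(d,\kappa^p)$ variable. Hence all entries exceed $\kappa^pd/2$ with probability tending to one.

Fix a count vector $n$ with this property. Reveal the data one variable index at a time. Within index $a$, go through each $u\in\Omega_{[a-1]}$ and each but the last value $y\in\Omega_a$, and reveal which neighbors of $i$ with history $u$ take the value $y$. In total there are $m=|\Omega|-1$ such steps.

As long as the past agrees with $n$, the count revealed in a step is a sum of at least $\kappa^pd/2$ conditionally independent Bernoulli variables with parameters in $[\kappa,1-\kappa]$. Such a sum takes any given value with probability $O(d^{-1/2})$. Thus $\mathbb P(d\nu_i=n)\lesssim d^{-m/2}$.

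Since $\xi$ lives on an $m$-dimensional lattice of spacing $d^{-1/2}$, its limit has a bounded density. The zero set of $g^*$ is null, so for some $\zeta>0$ we eventually have $\mathbb P(|g(\xi)|\le\zeta)\le\kappa^p/2$. As $\mathbb P(\mathbf V_i=v)\ge\kappa^p$, the expectation is at least $\zeta^2\kappa^p/2$, a contradiction. ∎

**Lemma C.4 (Empirical norms).** *For every $\beta>0$, with probability at least $1-\beta$, all $v\in\Omega$ and all polynomials $g$ of degree at most $L$ satisfy*

$$\sum_{r=0}^LI_r|D^rg(\bar\nu)|^2\lesssim\sum_{i:\mathbf V_i=v}g(\nu_i)^2+\sum_{r=0}^L|D^rg(\bar\nu)|^2 .$$

*Proof.* Fix $v$. Write $g_r=|D^rg(\bar\nu)|$, $b_i=|\mathbb E\nu_i-\bar\nu|$ and $\mathcal E(g)=\mathbb E\sum_{i:\mathbf V_i=v}g(\nu_i)^2$. Taylor's formula gives

$$g_r\lesssim|D^rg(\mathbb E\nu_i)|+\sum_{s>r}b_i^{\,s-r}g_s .$$

Moreover, $d_i^{-r}b_i^{2(s-r)}\le d_i^{-s}+b_i^{2s}$, and $\sum_ib_i^{2s}\lesssim I_s$ by Lemma C.1. Square the display, multiply by $d_i^{-r}$ and sum over $i$. Lemma C.3 yields $I_rg_r^2\lesssim\mathcal E(g)+\sum_{s>r}I_sg_s^2$. By downward induction on $r$,

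$$\sum_rI_rg_r^2\lesssim\mathcal E(g). \tag{7}$$

Let $\Sigma$ be the matrix of the quadratic form $g\mapsto\sum_{i:\mathbf V_i=v}g(\nu_i)^2$ in a basis of monomials in $\nu-\bar\nu$. An entry has the form $G=\sum_i\mathbf 1\{\mathbf V_i=v\}\phi(\nu_i-\bar\nu)$, where $\phi$ is a product of monomials of degrees $r$ and $s$. If $r+s\ge1$, then

$$\partial_jG\lesssim\sum_iA^+_{ij}\big(|\nu_i-\bar\nu|+d_i^{-1}\big)^{r+s-1}.$$

By (6) and Lemmas C.1 and C.2, $\operatorname{Var}G\lesssim I_{r+s-1}\le I_{\min(r,s)}$. If $r=s=0$, Lemma C.2 gives $\operatorname{Var}G\lesssim I_0$ directly.

For $M>0$, let $\Delta$ be the diagonal matrix with entry $I_r+M$ at each monomial of degree $r$. By (7), there is a constant $c>0$, not depending on $M$, such that $\mathbb E\Sigma+cM\,\mathrm{Id}\succeq c\Delta$. Each entry of $\Delta^{-1/2}(\Sigma-\mathbb E\Sigma)\Delta^{-1/2}$ has variance at most a constant times

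$$\frac{I_{\min(r,s)}}{(I_r+M)(I_s+M)}\le\frac1M .$$

For a large constant $M$, Chebyshev's inequality shows that $\Sigma+cM\,\mathrm{Id}\succeq c\Delta/2$ holds for all $v$ with probability at least $1-\beta$. This is the claim. ∎

## D Proofs for Section 4

**Proof of Theorem 4.4.** Condition on the first $a-1$ variables of all units. Then $\Pi_{a,v}$ is fixed. By (2), under $P_\theta$ the entries of $e_{a,v}(\theta)$ are independent and centered, with variance at most one. Hence $\mathbb E_\theta Q(\theta)\le M_0$, and Markov's inequality gives the coverage.

For the length, consider the event on which $Q(\theta)\le2M_0/\beta$ and the conclusion of Lemma C.4, applied with $\beta/2$, holds. It has probability at least $1-\beta$. Let $\theta'$ be any model with $Q(\theta')\le M_0/\alpha$, and put

$$n_a(v)^2=\sum_{i\in\mathcal I_{a,v}}(q'_{[a]}-q_{[a]})(v\mid\nu_i)^2,\qquad n_0=0 .$$

The vector with entries $(q'_{[a]}-q_{[a]})(v\mid\nu_i)$ lies in the range of $\Pi_{a,v}$. It equals

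$$e_{a,v}(\theta)-e_{a,v}(\theta')+\Big(\mathbf 1\{V_{ia}=v_a\}\,(q'_{[a-1]}-q_{[a-1]})(v\mid\nu_i)\Big)_{i\in\mathcal I_{a,v}}.$$

Applying $\Pi_{a,v}$ gives $n_a(v)\le\sqrt{Q(\theta)}+\sqrt{Q(\theta')}+n_{a-1}(v_{[a-1]})$. Therefore $n_p(v)\lesssim1$ for all $v\in\Omega$.

Now apply Lemma C.4 to $g=(q'_{[p]}-q_{[p]})(v\mid\cdot)$, whose derivatives are bounded. We obtain $|D^rg(\bar\nu)|\lesssim\min\{1,I_r^{-1/2}\}=\rho_r$. The sequence $(\rho_r)$ is nondecreasing, so Proposition B.2 gives $|\tau_N(\theta')-\tau_N(\theta)|\lesssim\mathbb E[\rho_K]$. This holds for all such $\theta'$ simultaneously and bounds the length. ∎

**Proof of Theorem 4.1.** For the upper bound, take the midpoint of $\mathrm{CI}_{1-\alpha/2}$ and apply Theorem 4.4 with $\beta=\alpha/2$.

For the lower bound we use Le Cam's two-point argument: if $P_\theta$ and $P_{\theta'}$ have total variation distance less than $1-2\alpha$, then $R_N\ge|\tau_N(\theta)-\tau_N(\theta')|/2$. In particular, $R_N\ge\omega_N/2\gtrsim\mathbb P(K=\infty)$ by Theorem 3.6.

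Fix a confounded $S\subseteq[p]\setminus\{W\}$ and $\Gamma\subseteq L(S)$, and take $\theta_t$ and $\theta_{t,\delta}$ from Lemma B.4. By (3) and Lemma B.3, their kernels at $\nu$ differ by $O(\delta|\nu-\bar\nu|^{|\Gamma|})$, where $\bar\nu$ belongs to $\theta_t$. The same bound holds for the conditional probabilities (2), which are at least $\kappa$. The chain rule for the Kullback–Leibler divergence and Lemma C.1 give

$$\mathrm{KL}(P_{\theta_t}\,\|\,P_{\theta_{t,\delta}})\lesssim\delta^2\sum_i\mathbb E_{\theta_t}|\nu_i-\bar\nu|^{2|\Gamma|}\lesssim\delta^2I_{|\Gamma|}.$$

Let $\delta$ be a sufficiently small constant times $\rho_{|\Gamma|}$. By Pinsker's inequality the total variation distance is less than $1-2\alpha$. Lemma B.4 then gives $R_N\gtrsim\lambda(S,\Gamma)\rho_{|\Gamma|}$.

Finally, a shape $H$ of finite order belongs to $\mathcal H(S,\Gamma)$, where $S$ corresponds to a district of maximal order and $\Gamma$ is its set of active features. Here $|\Gamma|=K(H)$. Since the number of pairs $(S,\Gamma)$ is bounded,

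$$\mathbb E[\rho_K]\le\mathbb P(K=\infty)+\sum_{S,\Gamma}\lambda(S,\Gamma)\rho_{|\Gamma|}\lesssim R_N .\qquad∎$$

**Proof of Corollary 4.2.** Place the blocks of $\mathcal T$ one at a time. Until a unit is repeated, each step hits an occupied unit with probability $O(1/\min_id_i)$. If no unit is repeated, $H$ is a copy of $\mathcal T$. Thus $\mathbb E[\rho_K]=\rho_{k(\mathcal G)}+o(1)$, and Theorem 4.1 applies. ∎

**Proof of Corollary 4.3.** Consider a shape with $u$ units and $n$ feature nodes. Given $i_0$, its other units can be chosen in at most $d^{u-1}$ ways, by following a spanning tree of sampled links directed away from $i_0$. Each choice fixes $n$ of the variables $J_{i\ell}$. So the shape has probability at most $d^{u-1-n}=d^{-c(H)}$.

On disjoint cliques every choice of distinct units in the clique of $i_0$ is possible. The probability is then $d^{-n}\prod_{j=0}^{u-2}(d-j)\gtrsim d^{-c(H)}$. There are finitely many shapes, so both claims follow from Theorem 4.1. ∎
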